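# A short proof of convergence of the Lagrange-Newton method for control problems with mixed and first order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct proof is given of Malanowski's convergence theorem for the Lagrange-Newton method (LNM), applied to optimal control of ODEs with mixed control-state and first order pure state constraints. The solution is assumed to have a continuous control and to satisfy linear independence, controllability and second order conditions. For nearby starting points obeying a fixed Lipschitz bound, the iterates are locally unique and converge with order 5/3 in $L^2$ and 4/3 in $L^\infty$. Two points of the printed statement are corrected: the form of the controllability condition, and the consistency of the Lagrangian with the linearized constraints. Examples show that the statement is false if either is left as printed.

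**Keywords**

Lagrange-Newton method, optimal control, mixed constraints, state constraints, two-norm discrepancy, Lipschitz regularity.

## 1 INTRODUCTION

Local convergence of (LNM) is usually derived from stability of Kuhn-Tucker points, following Robinson (1974). For state constrained control problems, Lipschitz stability is available in $L^2$, while the data are differentiable in $L^\infty$. Alt, Malanowski (1995) bridged this **two-norm discrepancy** by keeping the iterates uniformly Lipschitz continuous in time and interpolating between the norms. Theorem 33 of Malanowski's paper, cited below as [M], extends their result to mixed constraints, general boundary conditions and a weaker coercivity condition.

The proof in [M] rests on an abstract two-norm convergence theorem, on the stability theory of Malanowski (1993, 1994, 1995), and on regularity arguments going back to Hager (1979). For pure state constraints, Dontchev, Hager (1998a) obtained stability from an implicit function theorem in nonlinear spaces. Hager's regularity theorem was reproved by discretization in Dontchev, Hager (1998b) and extended in Bonnans (2010).

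The present proof keeps the interpolation argument of Alt and Malanowski, but uses none of these results. Two devices replace them.

- The Newton subproblem is **regularized** by penalizing constraints that are safely active and relaxing those that are safely inactive. It then reduces to minimizing one coercive quadratic functional over a cone. This gives existence, uniqueness and the $L^2$ estimate at once, multipliers included. The added terms turn out to vanish. They are borrowed from augmented Lagrangians (Hestenes (1969)) and stabilized SQP (Wright (1998)).
- A single inequality for increments in time gives boundedness, continuity and the Lipschitz bound, both for the new iterate and for the solution itself. The passage from continuity to Lipschitz continuity follows Hager's plan, with a short covering argument in place of his lemma on compatible pairs.

No implicit function theorem, accessory problem or set of regular perturbations is needed. The result is Theorem 5.1. The two corrections to [M] are explained in Remarks 3.1 and 3.2.

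## 2 ABSTRACT LINEAR-QUADRATIC PROBLEMS

All operators are linear and bounded, and Hilbert spaces are identified with their duals. An operator $P$ is **coercive** on a subspace if $(Ph,h)\ge c\|h\|^2$ there, with $c>0$.

Let $G:\hat Z\to\hat Y$ act between Hilbert spaces. Let $Q$ be self-adjoint on $\hat Z$, and let $\Omega,D$ be self-adjoint and nonnegative on $\hat Y$. Let $\mathcal K$ be a closed convex cone in a closed subspace $\Lambda\subset\hat Y$. Assume:

**(I.1)** $Q+G^*\Omega G$ is coercive on $\hat Z$.

**(I.2)** $GG^*+D$ is coercive on $\Lambda$.

**LEMMA 2.1** *For each $(\alpha,\beta)\in\hat Z\times\hat Y$, the system*

$$
\begin{gathered}
\alpha+Qz+G^*(\lambda+\Omega y)=0,\qquad y=\beta+Gz,\\
\lambda\in\mathcal K,\qquad (y-D\lambda,\lambda'-\lambda)\le0\quad\text{for all }\lambda'\in\mathcal K
\end{gathered}\tag{1}
$$

*has exactly one solution $(z,\lambda)$. It is Lipschitz in $(\alpha,\beta)$, with a modulus depending only on bounds for the operator norms and the coercivity constants.*

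*Proof.* Put $P=Q+G^*\Omega G$. The first line gives $z=-P^{-1}(\alpha+G^*\Omega\beta+G^*\lambda)$. Hence $y-D\lambda=\beta'-S\lambda$, where

$$\beta'=\beta-GP^{-1}(\alpha+G^*\Omega\beta),\qquad S=GP^{-1}G^*+D\ \ge\ \min\{1,\|P\|^{-1}\}(GG^*+D).$$

The second line therefore says that $\lambda$ minimizes the strongly convex functional $\frac12(S\lambda,\lambda)-(\beta',\lambda)$ over $\mathcal K$. There is exactly one minimizer. Adding the inequalities for two sets of data gives $(S(\lambda_1-\lambda_2),\lambda_1-\lambda_2)\le(\beta_1'-\beta_2',\lambda_1-\lambda_2)$, and the Lipschitz estimate follows. ∎

Both assumptions will be checked by the following variant of an argument of Hestenes (1951).

**LEMMA 2.2** *Let $P_1\le P_2\le\dots$ be self-adjoint operators on a Hilbert space $H$, and let $H_1\supset H_2\supset\dots$ be closed subspaces. Suppose that*

*(a) $P_s+N$ is coercive on $H_s$, for some $s$ and some compact $N:H_s\to H$;*

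*(b) $\sup_r(P_rh,h)>0$ for every nonzero $h\in\bigcap_rH_r$.*

*Then $P_r$ is coercive on $H_r$ for all large $r$.*

*Proof.* Otherwise there are unit vectors $h_r\in H_r$ with $(P_rh_r,h_r)\le1/r$. A subsequence converges weakly to some $h\in\bigcap H_r$, and along it $(Nh_r,h_r)\to(Nh,h)$. For $j\ge s$, the form of $P_j+N$ is nonnegative on $H_s$, hence weakly lower semicontinuous. Thus $(P_jh,h)\le\liminf(P_jh_r,h_r)\le0$, and $h=0$ by (b). But then $\limsup((P_s+N)h_r,h_r)\le0$, contrary to (a). ∎

## 3 OPTIMAL CONTROL PROBLEM

The problem, with unknown $z=(x,u)\in W^{1,\infty}(0,T;\mathbf R^n)\times L^\infty(0,T;\mathbf R^m)$, is

$$
\text{(O)}\qquad
\begin{aligned}
&\min\ F(z)=\int_0^Tf^0(x,u)\,dt+g(x(T))\quad\text{subject to}\\
&\dot x=f(x,u),\quad \xi(x(0),x(T))=0,\quad\theta(x,u)\le0,\quad v(x)\le0 .
\end{aligned}
$$

Here $\xi,\theta,v$ take values in $\mathbf R^d,\mathbf R^k,\mathbf R^l$. Assume:

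**(II.1)** (O) has a local solution $\tilde z=(\tilde x,\tilde u)\in C^1\times C$.

**(II.2)** $f^0,g,f,\xi,\theta,v$ and $v_x$ have locally Lipschitz second derivatives.

### Spaces

Put $\hat Z=W^{1,2}\times L^2$ and $\hat Y=L^2\times\mathbf R^d\times L^2\times W^{1,2}$. For $w=(z,\lambda)$, with $\lambda=(q,\rho,\kappa,\mu)\in\hat Y$, write

$$\eta=\dot\mu,\qquad a=(\dot x,u),\qquad b=(q,\kappa,\eta),\qquad W=(x,a,b).$$

The identifications $z\leftrightarrow(x(0),a)$ and $\lambda\leftrightarrow(\rho,\mu(0),b)$ make each of $\hat Z,\hat Y$ the product of a Euclidean space and an $L^2$ space. They define the inner products.

Let $\|w\|_2$ and $\|w\|_\infty$ be the $L^2$ and $L^\infty$ norms of $t\mapsto(W(t),\rho,\mu(0))$. These are equivalent to the norms of $\hat X$ and $X$ in [M]. The set of regular points, with bound $L\ge1$, is

$$\Gamma_L=\{w:\ \|w\|_\infty\le L,\ \operatorname{Lip}W\le L\}.$$

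If $M=\|w\|_\infty$, then $|(W(t),\rho,\mu(0))|\ge M/2$ on an interval of length $\frac12\min\{T,M/\operatorname{Lip}W\}$. Therefore

$$\|w\|_\infty^3\le8\,(\operatorname{Lip}W+\|w\|_\infty/T)\,\|w\|_2^2.\tag{2}$$

Let $K$ be the cone of $y=(y_1,\dots,y_4)\in\hat Y$ with $y_1=0$, $y_2=0$, $y_3\ge0$, $y_4\ge0$. Its dual cone $K^+$ consists of those $\lambda$ for which $\kappa\ge0$ and $(\mu^j,\chi)=\int\chi\,d\nu^j$ for all $\chi\in W^{1,2}$, with finite measures $\nu^j\ge0$ on $[0,T]$. In that case $\eta^j(t)=\nu^j((t,T])$ is bounded and nonincreasing. We write

$$y\perp\lambda\quad\text{for}\quad y\in-K,\quad\lambda\in K^+,\quad(\lambda,y)=0 .$$

This implies that $\kappa\cdot y_3=0$ a.e. and that $\nu^j$ is carried by the zeros of $y_4^j$.

### The method

The derivative of $v(x(t))$ can be written as $v_x\dot x$ or as $v_xf$, and both forms occur in [M]. To cover both, fix $\sigma\in\{0,1\}$ and define

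$$
\begin{gathered}
\psi(x,a)=\big(\dot x-f,\ \ \theta,\ \ v_x(x)[\sigma\dot x+(1-\sigma)f]\big),\qquad \ell(W)=f^0+b\cdot\psi,\\
\varphi(z)=\Big(\psi_1,\ \ \xi,\ \ \psi_2,\ \ v(x(0))+\int_0^{\,\cdot}\psi_3\,dt\Big).
\end{gathered}\tag{3}
$$

The Lagrangian is

$$\mathcal L(w)=F(z)+(\lambda,\varphi(z))=\int_0^T\ell(W)\,dt+g(x(T))+\rho\cdot\xi+\mu(0)\cdot v(x(0)).\tag{4}$$

For $\sigma=1$, $\varphi$ is the constraint map of [M], up to signs. For $\sigma=0$, $\mathcal L$ is the Lagrangian displayed in formula (5) of [M].

Given $\bar w$ with $\|\bar w\|_\infty<\infty$, put $Q=\mathcal L_{zz}(\bar w)$ and $G=\varphi'(\bar z)$. These operators have bounded coefficients, so they extend to $\hat Z$. The Newton subproblem is

$$(\mathrm{QO}_{\bar w})\qquad\min\ (F'(\bar z),z-\bar z)+\tfrac12(Q(z-\bar z),z-\bar z)\quad\text{subject to}\quad y:=\varphi(\bar z)+G(z-\bar z)\in-K.$$

Its Kuhn-Tucker points are the solutions $w$ of

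$$F'(\bar z)+Q(z-\bar z)+G^*\lambda=0,\qquad y\perp\lambda.\tag{5}$$

**(LNM)** Given $w_k$, take for $w_{k+1}$ a solution of (5) with $\bar w=w_k$.

### Constraint qualifications and second order conditions

Let $A,B,\Theta_x,\Theta_u,\Upsilon,\Xi_0,\Xi_T$ denote $f_x,f_u,\theta_x,\theta_u,v_x,\xi_{x(0)},\xi_{x(T)}$ along $\tilde z$. Let $\tilde\theta(t),\tilde v(t)$ be the values of the constraints there. The linearized equations are

$$\dot x=Ax+Bu,\qquad\Xi_0x(0)+\Xi_Tx(T)=e.\tag{6}$$

**(II.3)** For every $t$, the rows $\Theta_u^i(t)$ with $\tilde\theta^i(t)=0$, together with the rows $\Upsilon^j(t)B(t)$ with $\tilde v^j(t)=0$, are linearly independent.

**(II.4′)** For every $e\in\mathbf R^d$, (6) has a solution in $\hat Z$ such that $\Theta_x^ix+\Theta_u^iu=0$ a.e. on $\{\tilde\theta^i=0\}$ and $\Upsilon^jx=0$ on $\{\tilde v^j=0\}$, for all $i,j$.

Along $\tilde z$, the block rows of $\psi_a$ are $(I,-B)$, $(0,\Theta_u)$ and $(0,\Upsilon B)+\sigma\Upsilon(I,-B)$. So (II.3) and continuity give:

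**(LI)** The rows of $\psi_a$ belonging to the state equation and to the constraints active at a time $\tau$ are uniformly independent near $\tau$.

As in [M], the last two assumptions concern a Kuhn-Tucker point $\tilde w=(\tilde z,\tilde\lambda)$, that is, $\tilde\lambda\in\hat Y$, $\mathcal L_z(\tilde w)=0$ and $\varphi(\tilde z)\perp\tilde\lambda$.

The function $\tilde W$ is continuous. Indeed, by the du Bois-Reymond lemma, $f^0_a+\psi_a^*\tilde b=(p,0)$ with $p$ absolutely continuous. Near any $\tau$, the components of $\tilde b$ belonging to constraints inactive at $\tau$ are constant, and (LI) expresses the others as continuous functions.

**(II.5)** For every $t$, the matrix $\ell_{uu}(\tilde W(t))$ is positive definite on $\{u:\Theta_u^i(t)u=0\text{ whenever }\tilde\kappa^i(t)>0\}$.

**(II.6)** There are $\bar\alpha,\bar\gamma>0$ such that $(\mathcal L_{zz}(\tilde w)z,z)\ge\bar\gamma(\|x\|_{L^2}^2+\|u\|_{L^2}^2)$ for all $z\in\hat Z$ that satisfy (6) with $e=0$ and $\Theta_x^ix+\Theta_u^iu=0$ a.e. on $\{\tilde\kappa^i>\bar\alpha\}$, for all $i$.

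These conditions do not depend on $\sigma$. If $\tilde q|_{\sigma=0}=\tilde q|_{\sigma=1}+\Upsilon^*\tilde\eta$, the two integrands differ by $\tilde\eta\cdot(v_x(x)-\Upsilon)(\dot x-f)$. Both factors vanish along $\tilde z$. So this term affects neither stationarity, nor $\ell_{uu}$, nor the second variation on solutions of (6).

**REMARK 3.1** Condition (II.4) of [M] has $\Upsilon^j(Ax+Bu)=0$ in place of $\Upsilon^jx=0$. With that wording the theorem is false. Consider

$$\min\int_0^T\tfrac12u^2dt,\qquad\dot x=u,\qquad x(0)+x(0)^2=0,\qquad x\le0 .$$

All the printed assumptions hold at $\tilde w=0$. At $\bar x\equiv\varepsilon>0$, the linearized boundary condition is $x(0)=\varepsilon^2/(1+2\varepsilon)>0$, so the subproblem is infeasible.

In [M], (II.4) serves to obtain linear independence of the gradients of the active constraints, which fails in this example. We use (II.4′) only for the same purpose, in Lemma 3.3. Our proof therefore also applies under the printed assumptions whenever the independence asserted in [M] does hold.

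**REMARK 3.2** Read literally, [M] combines the Hessian for $\sigma=0$ with the constraints for $\sigma=1$. This is harmless for affine $v$, but in general the same $\sigma$ must be used in both. Consider

$$\min\int_0^1\tfrac12(u-2)^2dt,\qquad\dot x=u,\qquad x(0)=0,\qquad\tfrac12(x^2-1)\le0 .$$

All the assumptions hold, with $\tilde x=t$ and $\tilde u=\tilde\eta=1$. Start from $\tilde w$ with the control changed to $1+\varepsilon$. The mismatched subproblem has the integrand $\frac12(u-2)^2+(x-t)(u-1-\varepsilon)$. Near $\tilde w$ its constraint is inactive on $[0,\frac12]$, where the Euler equation gives $\dot u=-\varepsilon$. So the new error is at least of order $\varepsilon$, and neither superlinear estimate holds.

**LEMMA 3.3** *Let $\lambda\in\hat Y$ satisfy $\varphi'(\tilde z)^*\lambda=0$. Suppose that, for all $i,j$, $\kappa^i=0$ a.e. on $\{\tilde\theta^i<0\}$ and $(\mu^j,\chi)=0$ for every $\chi\in W^{1,2}$ vanishing on $\{\tilde v^j=0\}$. Then $\lambda=0$.*

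*Proof.* Take $z$ from (II.4′) with $e=\rho$. Then $\varphi'(\tilde z)z=(0,\rho,\Theta_xx+\Theta_uu,\Upsilon x)$, so $0=(\lambda,\varphi'(\tilde z)z)=|\rho|^2$. The equation for $\lambda$ now reads

$$\psi_a^*b=(p,0),\qquad\dot p=\psi_x^*b,\qquad p(T)=0,\qquad p(0)=\Upsilon(0)^*\mu(0).$$

Let $\tau\in[0,T]$ be the least number such that $b=0$ a.e. on $(\tau,T)$. Then $p(\tau)=0$.

Suppose $\tau>0$. If $\tilde\theta^i(\tau)<0$, then $\kappa^i=0$ near $\tau$. If $\tilde v^j(\tau)<0$, then $\eta^j$ is constant near $\tau$. This constant is zero: by the choice of $\tau$ if $\tau<T$, and by testing with $\chi$ supported near $T$, $\chi(T)=1$, if $\tau=T$. Hence (LI) gives $|b|\le C|p|$ near $\tau$, and so $|\dot p|\le C|p|$. By Gronwall's inequality $p$ and $b$ vanish near $\tau$, a contradiction.

Thus $b=0$ and $\Upsilon(0)^*\mu(0)=0$. Testing with $\chi$ supported near $0$ gives $\mu^j(0)=0$ whenever $\tilde v^j(0)<0$. The other components of $\mu(0)$ vanish by (II.3). ∎

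## 4 REGULARIZED NEWTON STEP

The assumptions of Section 3 are in force. For a continuous scalar function $h$ on $[0,T]$, let $d_h(t)$ be the distance from $t$ to the zeros of $h$, with $d_h=1$ if there are none. Put

$$[h]_r=\max\{0,\ r\,d_h-2\},\qquad r=1,2,\dots$$

Each weight is Lipschitz, and $h$ is bounded away from zero on its support. As $r\to\infty$, the weights increase to infinity wherever $h\neq0$. For a vector function $h$, let $[h]_r$ be the diagonal matrix of the weights of its components. Define matrices acting on $b=(q,\kappa,\eta)$ by

$$\Omega_r=\operatorname{diag}(rI,[\tilde\kappa]_r,0),\qquad D_r=\operatorname{diag}(0,[\tilde\theta]_r,0),\qquad E_r=\operatorname{diag}(0,0,[\tilde v]_r).$$

As operators on $\hat Y$, they send $(\rho,\mu(0),b)$ to $(r\rho,0,\Omega_rb)$, $(0,0,D_rb)$ and $(0,0,E_rb)$. Finally, put $O_r^j=\{t:d_{\tilde v^j}(t)>1/r\}$ and

$$\Lambda_r=\{\lambda\in\hat Y:\ (\mu^j,\chi)=0\text{ for all }j\text{ and all }\chi\in W^{1,2}\text{ vanishing outside }O_r^j\}.$$

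For $\lambda\in K^+$, membership in $\Lambda_r$ means that $\nu^j(O_r^j)=0$ for all $j$. For any $\lambda\in\Lambda_r$, the function $\eta^j$ is constant on each component of $O_r^j$. In particular, it is constant within distance $1/r$ of any point where $[\tilde v^j]_r>0$. Only finitely many components contain such points, so $E_r$ has finite rank on $\Lambda_r$.

**LEMMA 4.1** *There are $r$ and $\delta>0$ such that, uniformly for $\|\bar w-\tilde w\|_\infty\le\delta$, conditions (I.1) and (I.2) hold with $\Omega_r,D_r,\Lambda_r$, and the matrices*

$$\ell_{aa}+\psi_a^*\Omega_r\psi_a,\qquad\psi_a\psi_a^*+D_r+E_r,\tag{7}$$

*evaluated along $\bar W$, are uniformly positive definite.*

*Proof.* For fixed $r$, these properties persist under small perturbations of $\bar w$ in $\|\cdot\|_\infty$. So let $\bar w=\tilde w$.

Fix $t$ and a unit vector $a=(\dot x,u)$. The first form in (7) tends to infinity with $r$, unless $\dot x=Bu$ and $\Theta^i_uu=0$ whenever $\tilde\kappa^i(t)>0$. In that case it equals $u\cdot\ell_{uu}u$, which is positive by (II.5). At a unit vector $b$, the second form tends to infinity unless the components belonging to inactive constraints vanish. In that case it is positive by (LI). For each form, the sets of positivity are thus an increasing open cover of the product of $[0,T]$ and the unit sphere. By compactness, both matrices are uniformly positive definite for large $r$.

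The map $z\mapsto x$ is compact from $\hat Z$ to $C[0,T]$. Hence $Q$ and $G$ differ by compact operators from multiplication by $\ell_{aa}$ and $\psi_a$. Consequently $Q+G^*\Omega_rG$ on $\hat Z$, and $GG^*+D_r$ on $\Lambda_r$, differ by compact operators from multiplication by the matrices (7). This is condition (a) of Lemma 2.2 for both sequences.

It remains to check (b). If $(\Omega_rGz,Gz)$ stays bounded, then $z$ belongs to the subspace in (II.6), and $(Qz,z)>0$ unless $z=0$.

Next, let $\lambda\in\bigcap\Lambda_r$ satisfy $G^*\lambda=0$ and $(D_r\lambda,\lambda)=0$ for all $r$. Then $\kappa^i=0$ a.e. on $\{\tilde\theta^i<0\}$, and $(\mu^j,\chi)=0$ for $\chi$ vanishing near $\{\tilde v^j=0\}$. Any $\chi$ vanishing on that set is the $W^{1,2}$ limit of such functions, namely of $\operatorname{sign}(\chi)\max\{0,|\chi|-\varepsilon\}$ as $\varepsilon\downarrow0$. Lemma 3.3 gives $\lambda=0$. ∎

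We fix this $r$ and drop the subscript. From now on $c,C$ denote positive constants independent of $\bar w$ and $L$. In place of (5), consider the **regularized system**

$$F'(\bar z)+Q(z-\bar z)+G^*(\lambda+\Omega y)=0,\qquad(y-D\lambda)\perp\lambda,\qquad\lambda\in\Lambda,\tag{8}$$

where still $y=\varphi(\bar z)+G(z-\bar z)$.

**LEMMA 4.2** *If $\delta$ is small enough and $\|\bar w-\tilde w\|_\infty\le\delta$, then (8) has exactly one solution $w\in\hat Z\times\hat Y$, and*

$$\|w-\tilde w\|_2\le C\,\|\bar w-\tilde w\|_\infty\|\bar w-\tilde w\|_2.\tag{9}$$

*Proof.* Apply Lemma 2.1 to the unknown $(z-\bar z,\lambda)$, with $\mathcal K=K^+\cap\Lambda$ and $(\alpha,\beta)=(F'(\bar z),\varphi(\bar z))$. This defines $w$.

By construction, $\Omega\varphi(\tilde z)=0$, $D\tilde\lambda=0$ and $\tilde\lambda\in\mathcal K$. Hence $\tilde w$ solves the same system once we subtract from $(\alpha,\beta)$ the Taylor remainder

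$$\nabla\mathcal L(\bar w)+\nabla^2\mathcal L(\bar w)(\tilde w-\bar w)-\nabla\mathcal L(\tilde w),\qquad\text{where }\nabla\mathcal L=(\mathcal L_z,\varphi).$$

By (4) and (II.2), this remainder consists of integrands bounded by $C|\bar W(t)-\tilde W(t)|^2$ and endpoint terms bounded by $C\|\bar w-\tilde w\|_2^2$. Lemma 2.1 now gives (9).

The variational inequality in (1) amounts to the last two conditions of (8), except that it requires $y_4^j\le0$ only outside $O^j$. By (9), $y_4$ is within $C\delta$ of $\tilde v$ in $W^{1,2}$, hence uniformly. Since $\tilde v^j$ is negative and bounded away from zero on $O^j$, we have $y_4^j<0$ there for small $\delta$. So $w$ solves (8). Conversely, every solution of (8) solves (1), which gives uniqueness. ∎

**LEMMA 4.3** *There is a constant $L_0$, independent of $L$, such that $\operatorname{Lip}\tilde W\le L_0$ and the following holds. If $\bar w\in\Gamma_L$ and $\|\bar w-\tilde w\|_\infty\le\delta$, then the solution of (8) satisfies*

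$$\omega:=\|w-\tilde w\|_\infty+\|\bar w-\tilde w\|_\infty<\infty,\qquad\operatorname{Lip}W\le L_0(1+L\omega).$$

*Proof.* For the moment, instead of $\bar w\in\Gamma_L$, assume only that $\bar W$ is continuous. This includes the case $\bar w=\tilde w$, in which $w=\tilde w$.

*Step 1: an inequality for increments.* Put

$$N=(N_x,N_a,N_b)=\nabla\ell(\bar W)+\nabla^2\ell(\bar W)(W-\bar W).$$

Since $\ell_b=\psi$, we have $N_b=(y_1,y_3,\dot y_4)$. By (8) and the du Bois-Reymond lemma, there is an absolutely continuous $p$ such that, on a set of full measure in $(0,T)$,

$$
\begin{gathered}
N_a+\psi_a^*\Omega N_b=(p,0),\qquad\dot p=N_x+\psi_x^*\Omega N_b,\\
N_b-Db=(0,h,\dot y_4),\qquad h\le0\le\kappa,\qquad h\cdot\kappa=0.
\end{gathered}\tag{10}
$$

Here $h=y_3-[\tilde\theta]\kappa$, and the derivatives of $\psi$ are taken along $\bar W$.

Take $s,t$ in this set with $|t-s|<1/r$, and let $\Delta$ denote the increment from $s$ to $t$. Put $\omega_s=|W(s)-\tilde W(s)|+|\bar W(s)-\tilde W(s)|$ and

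$$R=|\Delta x|+|\Delta p|+(1+\omega_s)|t-s|+\omega_s|\Delta\bar W|+|\Delta\bar W|^2 .$$

With $H=\nabla^2\ell(\bar W)$, assumption (II.2) gives

$$\Delta N-H(t)\Delta W=\big[\Delta\nabla\ell(\bar W)-H(t)\Delta\bar W\big]+(\Delta H)\big(W(s)-\bar W(s)\big)=O(R).$$

The weights are Lipschitz, and $|N_b(s)|+|b(s)|\le C(1+\omega_s)$. Also $|\Omega(s)N_b(s)|\le C\omega_s$, because $\Omega\psi=0$ along $\tilde z$. Taking increments in (10) therefore yields

$$(\ell_{aa}+\psi_a^*\Omega\psi_a)\Delta a+\psi_a^*\Delta b=O(R),\qquad\psi_a\Delta a-D\Delta b=(0,\Delta h,\Delta\dot y_4)+O(R),\tag{11}$$

with all matrices taken at $t$.

Multiply the first relation by $\Delta a$ and the second by $\Delta b$, and subtract. Complementarity gives $\Delta\kappa\cdot\Delta h\ge0$, so Lemma 4.1 implies

$$c|\Delta a|^2+\Delta b\cdot D\Delta b\le-\Delta\eta\cdot\Delta\dot y_4+CR\,(|\Delta a|+|\Delta b|).$$

Moreover, $E(t)\Delta b=0$ since $\lambda\in\Lambda$, and $|\psi_a^*\Delta b|\le C(|\Delta a|+R)$ by (11). The second matrix in (7) thus gives $|\Delta b|^2\le C(|\Delta a|^2+\Delta b\cdot D\Delta b+R^2)$. Combining the two bounds and using Young's inequality, we obtain

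$$c\,(|\Delta a|^2+|\Delta b|^2)\le-\Delta\eta\cdot\Delta\dot y_4+CR^2.\tag{12}$$

*Step 2: continuity.* By (11), $|\Delta\dot y_4|\le C(|\Delta a|+R)$. Hence (12) implies

$$|\Delta a|+|\Delta b|+|\Delta\dot y_4|\le C(|\Delta\eta|+R).\tag{13}$$

The function $\eta$ is bounded. Fixing finitely many values of $s$ in (13), we see that $W$ is bounded. So $\omega<\infty$, and $R\to0$ uniformly as $|t-s|\to0$. As the components of $\eta$ are monotone, (13) shows that $a,b,\dot y_4$ have one-sided limits everywhere, taken along our set of full measure.

If $\eta^j$ jumps at $\tau\in(0,T)$, the jump is negative, and $y_4^j$ attains its maximum $0$ at $\tau$. Then $\dot y_4^j(\tau-)\ge0\ge\dot y_4^j(\tau+)$. Thus the right side of (12) has a nonpositive limit as $s\uparrow\tau$, $t\downarrow\tau$, which excludes the jump. By (13), $W$ and $\dot y_4$ have continuous representatives on $[0,T]$. For these, (12) holds whenever $|t-s|<1/r$.

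*Step 3: the Lipschitz bound.* For each $j$, divide $(0,T)$ into the set $\{y_4^j=0\}$ and the countably many intervals that form its complement. On the former, $\dot y_4^j=0$. On each of the latter, $\eta^j$ is constant. Take a common refinement of these partitions into countably many Borel sets of small diameter.

If $s,t$ lie in the same piece, then $\Delta\eta\cdot\Delta\dot y_4=0$. By (10), $|\dot x|+|\dot p|\le C(1+\omega)$. So (12) gives

$$|\Delta W|\le C_0\big((1+\omega)|t-s|+\omega|\Delta\bar W|+|\Delta\bar W|^2\big),\tag{14}$$

with $C_0$ independent of $\bar w$, $L$ and the partition.

If $\bar w=w=\tilde w$, then $\omega=0$, and we take the pieces so small that $C_0|\Delta\tilde W|\le\frac12$ on each. If $\bar w\in\Gamma_L$, we take them of diameter at most $L^{-2}$, so that $|\Delta\bar W|^2\le|t-s|$. In both cases, $W$ is Lipschitz on every piece with modulus $L'=2C_0(1+L\omega)$.

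Now take any $s<t$ in $(0,T)$ and any unit vector $e$. By continuity, the image of $[s,t]$ under $e\cdot W$ contains an interval of length $|e\cdot\Delta W|$. For each piece $S$, the image of $S\cap[s,t]$ has outer measure at most $L'\operatorname{meas}(S\cap[s,t])$. Summing over the pieces gives $|e\cdot\Delta W|\le L'(t-s)$. The lemma follows with $L_0=2C_0$. ∎

## 5 CONVERGENCE OF LNM

**THEOREM 5.1** *Assume (II.1)–(II.3), (II.4′), (II.5) and (II.6), and define (LNM) with either value of $\sigma$. For every sufficiently large $L$ there are $\varepsilon>0$ and $C_L$ with the following property. Put*

$$U=\{w\in\Gamma_L:\ \|w-\tilde w\|_2\le\varepsilon\}.$$

*Then $\tilde w\in U$, and for each $\bar w\in U$ the problem $(\mathrm{QO}_{\bar w})$ has exactly one Kuhn-Tucker point in $U$. Thus every $w_1\in U$ starts a unique (LNM) sequence in $U$. This sequence converges to $\tilde w$ in both norms, and*

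$$\|w_{k+1}-\tilde w\|_2\le C_L\|w_k-\tilde w\|_2^{5/3},\qquad\|w_{k+1}-\tilde w\|_\infty\le C_L\|w_k-\tilde w\|_\infty^{4/3}.$$

*Proof.* Let $L\ge\max\{2L_0,\|\tilde w\|_\infty+1\}$. Then $\tilde w\in U$. Below, $C_L$ denotes constants that may depend on $L$ but not on $\varepsilon$. By (2),

$$\|w'-\tilde w\|_\infty\le C_L\|w'-\tilde w\|_2^{2/3}\le C_L\varepsilon^{2/3}\qquad\text{for all }w'\in U.\tag{15}$$

*The regularized step maps $U$ into itself.* For small $\varepsilon$, Lemmas 4.2 and 4.3 apply to every $\bar w\in U$. By (9) and (15), the solution $w$ of (8) satisfies

$$\|w-\tilde w\|_2\le C_L\|\bar w-\tilde w\|_2^{5/3}\le\tfrac12\|\bar w-\tilde w\|_2.\tag{16}$$

By Lemma 4.3 and (2), the finite number $M=\|w-\tilde w\|_\infty$ satisfies $M^3\le C_L(1+M)\varepsilon^2$. Hence $M$ and $\omega$ tend to zero with $\varepsilon$, uniformly in $\bar w\in U$. Choose $\varepsilon$ so that $L\omega\le1$. Then $\operatorname{Lip}W\le2L_0\le L$ and $\|w\|_\infty\le\|\tilde w\|_\infty+1\le L$, so $w\in U$. Now (15) and (9) give

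$$\|w-\tilde w\|_\infty\le C_L\|w-\tilde w\|_2^{2/3}\le C_L\|\bar w-\tilde w\|_\infty^{4/3}.\tag{17}$$

*On $U$, systems (5) and (8) are equivalent.* Let $w,\bar w$ be any points of $U$. By (15), $\kappa,y_3,y_4$ are uniformly close to $\tilde\kappa,\tilde\theta,\tilde v$. So, for small $\varepsilon$,

$$\kappa^i>0\ \text{ where }[\tilde\kappa^i]>0,\qquad y_3^i<0\ \text{ where }[\tilde\theta^i]>0,\qquad y_4^j<0\ \text{ on }O^j .$$

The first two sets are disjoint, because $\tilde\kappa^i\tilde\theta^i=0$. If $w$ solves either system, complementarity gives $y_3^i=0$ on the first set, $\kappa^i=0$ on the second, and $\nu^j(O^j)=0$. Either system also gives $y_1=0$ and $y_2=0$. Thus $\Omega y=0$, $D\lambda=0$ and $\lambda\in\Lambda$, so $w$ solves the other system as well.

Therefore the solution of (8) is the only Kuhn-Tucker point of $(\mathrm{QO}_{\bar w})$ in $U$. The required estimates are (16) and (17). Convergence in both norms follows from (16) and (15). ∎

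## REFERENCES

Alt, W. and Malanowski, K. (1995) The Lagrange-Newton method for state constrained optimal control problems. *Computational Optimization and Applications*, **4**, 217–39.

Bonnans, J.F. (2010) Lipschitz solutions of optimal control problems with state constraints of arbitrary order. Preprint, *Optimization Online*, 2574.

Dontchev, A.L. and Hager, W.W. (1998a) Lipschitzian stability for state constrained nonlinear optimal control. *SIAM Journal on Control and Optimization*, **36**, 698–718.

Dontchev, A.L. and Hager, W.W. (1998b) A new approach to Lipschitz continuity in state constrained optimal control. *Systems & Control Letters*, **35**, 137–43.

Hager, W.W. (1979) Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization*, **17**, 321–38.

Hestenes, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific Journal of Mathematics*, **1**, 525–81.

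Hestenes, M.R. (1969) Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, **4**, 303–20.

Malanowski, K. [M] Convergence of Lagrange-Newton method for control-state and pure state constrained optimal control problems. Systems Research Institute, Polish Academy of Sciences, Warszawa.

Malanowski, K. (1993) Two-norm approach in stability and sensitivity analysis of optimization and optimal control problems. *Advances in Mathematical Sciences and Applications*, **2**, 397–443.

Malanowski, K. (1994) Sufficient optimality conditions in optimal control. *Systems Research Institute*, **WP-1-1994**, Warszawa.

Malanowski, K. (1995) Stability and sensitivity of solutions to nonlinear optimal control problems. *Applied Mathematics and Optimization*, **32**, 111–41.

Robinson, S.M. (1974) Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms. *Mathematical Programming*, **7**, 1–16.

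Wright, S.J. (1998) Superlinear convergence of a stabilized SQP method to a degenerate solution. *Computational Optimization and Applications*, **11**, 253–75.
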